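# Horizon-Independent Weights for Drift Counteraction Optimal Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Drift counteraction optimal control (DCOC) keeps a system inside a prescribed set for as long as possible. For a given horizon and initial state, it can be solved under regularity assumptions by penalizing constraint violations with the weights $\theta^{-k}$, where $\theta$ is large. We ask which weights work for all horizons and initial states of one plant. For linear plants with polyhedral constraints and algebraic (for example, rational) matrices, the Gaussian weights $\theta^{-k^2}$ do so when $\theta$ is large, and exponential weights lose at most a fraction $O(1/\ln\theta)$ of the time-before-exit, plus one step. Both orders are sharp, and the matching lower bounds hold on an open set of plants with four states and one input. In that set, any weight sequence fixed in advance fails to guarantee a positive fraction of the optimal time for a Baire-generic plant, although weights $\theta^{-k^3}$ with large $\theta$ suffice for almost every plant. We also characterize the weights that guarantee a given fraction for all algebraic plants.**

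## I. Introduction

When disturbances or limited resources make a constraint violation unavoidable, a controller can still postpone it. Drift counteraction optimal control (DCOC) maximizes the *time-before-exit*, the number of steps for which the constraints hold.

A mixed-integer formulation of DCOC and an inexact linear programming relaxation are given in [1]. Tang, Li, Kolmanovsky, and Zidek [2] give the slack variable at time $k$ a weight proportional to $\theta^{-k}$. Under sensitivity assumptions, they show that the relaxation is then exact above a threshold $\theta_0$. Time-varying constraints are added in [3]. The weighting comes from minimum-time control [4], for which related formulations appear in [5], [6].

The threshold in [2], [3] belongs to one initial state and one horizon. General results on exact weights also fix the size of the problem. Weights for a lexicographic linear program are constructed in [7], and exact soft-constraint penalties for a given prediction horizon are studied in [8]. The recent paper [9] characterizes the exact weights of a convex lexicographic instance, and reports experiments in which no weight vector remains valid throughout an episode. These results leave open whether $\theta$ can be tuned once for a plant, and how much time is lost if it is held fixed.

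In this paper, we study these questions for linear plants with polyhedral constraints. The results are as follows.

1. For algebraic matrices, Gaussian weights with large $\theta$ are exact for all horizons and initial states. Exponential weights lose at most a fraction $O(1/\ln\theta)$ of the optimal time, plus one step (Theorem 1).
2. On an open set of plants, Gaussian decay is necessary, and every fixed $\theta$ loses a positive fraction, of order at least $1/\ln\theta$ for large $\theta$. On the same set, the arithmetic hypothesis cannot be dropped (Theorem 2).
3. For a controllable three-state plant, the fraction lost is found exactly (Theorem 3). This leads to a necessary and sufficient condition for weights to retain a given fraction for all algebraic plants (Theorem 4).

The upper bounds use classical tools, namely Hoffman's error bound [10] and estimates of minors. The main construction is the open set in Theorem 2. Its costate recursion is an expanding piecewise projective map. This forces an edge of the reachable set to be almost parallel to a constraint, and the effect survives all small perturbations of the data.

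Section II formulates the problem. Section III proves the upper bounds, and Section IV constructs the open set. Section V treats the three-state example, and Section VI concludes.

## II. Drift Counteraction with General Weights

A *plant* consists of a model and two sets,

$$x_{k+1}=Ax_k+Bu_k+d,\qquad X=\{x:Cx\le h\},\qquad U=\{u:Gu\le h_U\},\tag{1}$$

where $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and $U$ is nonempty and compact. The plant is *algebraic* if the entries of $A,B,C,G$ are real algebraic numbers. No arithmetic condition is placed on $d,h,h_U$, or $x_0$.

Given a horizon $N$, a state $x_0\in X$, and a control $u\in U^N$, let

$$\kappa=\max\{k\le N:x_0,\dots,x_k\in X\},$$

and let $\kappa^*$ be the maximum of $\kappa$ over $U^N$. A *weight sequence* is a sequence $w_1\ge w_2\ge\cdots$ of positive numbers. We study the problem

$$\min_{u\in U^N}\ J(u)=\sum_{k=1}^Nw_k\varepsilon_k,\qquad \varepsilon_k=\max_{j\le k}\max_i\,(Cx_j-h)_i^+,\tag{2}$$

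where $y^+=\max\{y,0\}$. For $w_k=\theta^{-k}$, this is problem (6) of [2] with the slacks eliminated and the cost rescaled. We write $W_k=\sum_{j=k}^Nw_j$.

*Definition 1:* A weight sequence is *exact* for a plant if $\kappa=\kappa^*$ for every $N$, every $x_0\in X$, and every minimizer of (2). It *retains the fraction* $r\in(0,1]$ if there is $n_0$ such that $\kappa\ge r\kappa^*$ in all these cases with $\kappa^*\ge n_0$.

## III. Weights That Work for All Horizons

**Theorem 1:** For every algebraic plant there is $\Gamma>1$, depending only on $A,B,C,G$, with the following properties.

(a) If $\theta\ge2\Gamma$, the weights $\theta^{-k^2}$ are exact.

(b) If $\theta\ge2\Gamma$, every minimizer for the weights $\theta^{-k}$ satisfies

$$\kappa\ge\Big(1-\frac{\ln\Gamma}{\ln\theta}\Big)\kappa^*-1.$$

If $\theta\ge1+\Gamma^N$, every minimizer satisfies $\kappa=\kappa^*$.

Moreover, for Lebesgue-almost every real $(A,B,C,G)$, the weights $\theta^{-k^3}$ are exact for all sufficiently large $\theta$.

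The proof removes the first violation of a trajectory and bounds the cost of doing so. Let $\Xi_n$ be the coefficient matrix of the inequalities

$$\pm(x_{j+1}-Ax_j-Bu_j)\le\pm d,\quad Gu_j\le h_U,\quad Cx_{j+1}\le h+\mathbf 1\varepsilon'_{j+1},\qquad 0\le j<n,\tag{3}$$

in the $\nu=n(n_x+n_u)$ unknowns $z=(u_0,\dots,u_{n-1},x_1,\dots,x_n)$. Let $\Delta_n$ and $\delta_n$ be the largest and smallest absolute values of its nonzero minors, counting the empty minor as $1$. Put $H_n=\nu^2\Delta_n/\delta_n$. Unmarked norms in this section are Euclidean.

**Lemma 1:** If a minimizer of (2) has $\kappa<n=\kappa^*$, then

$$w_{\kappa+1}\le\|C\|H_n\sum_{j=n+1}^N\max\{1,\|A\|\}^{j-n}w_j.$$

*Proof:* Let $k=\kappa+1$, so that $\varepsilon_k>0$. Set $\varepsilon'_j=0$ for $j\le k$ and $\varepsilon'_j=\varepsilon_j$ for $k<j\le n$. The polyhedron (3) is nonempty because $\kappa^*=n$. The first $n$ steps $z$ of the minimizer violate each of its inequalities by at most $\varepsilon_k$.

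Let $z'$ be the projection of $z$ onto this polyhedron. By Carathéodory's theorem, $z-z'=\Xi_I^\top\mu$ with $\mu\ge0$, where $\Xi_I$ consists of linearly independent rows active at $z'$. Hence $\|z-z'\|^2\le\varepsilon_k\|\mu\|_1$. Cramer's rule, applied to a maximal nonsingular submatrix of $\Xi_I$, gives $\|\mu\|_1\le H_n\|z-z'\|$. This yields Hoffman's bound $\|z-z'\|\le H_n\varepsilon_k$.

Now replace $z$ by $z'$ and keep the later inputs. The slack at time $k$ becomes zero, and no slack up to time $n$ increases. For $j>n$, the slack increases by at most $\|C\|\max\{1,\|A\|\}^{j-n}H_n\varepsilon_k$. Since the cost cannot decrease, the claim follows. ∎

**Lemma 2:** We have $\ln H_n=O(n)$ for algebraic plants, and $\ln H_n=O(n^2)$ for almost every $(A,B,C,G)$.

*Proof:* The absolute row sums of $\Xi_n$ are bounded independently of $n$, so $\ln\Delta_n=O(n)$. It remains to bound $\delta_n$ from below.

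Suppose the entries lie in a number field of degree $D$. Choose a positive integer $L$ whose product with each entry is an algebraic integer. Let $R\ge1$ bound the absolute row sums under all embeddings of the field. If $P$ is a nonzero minor of order $i$, then $L^iP$ has a nonzero integer norm, and its conjugates have modulus at most $(LR)^i$. Thus $|P|\ge(LR)^{-D\nu}$.

For general data we use a Borel–Cantelli argument of the kind applied to words in rotations in [11]. There are at most $2^{cn}$ minors, for some constant $c$. Each is an integer polynomial of degree at most $\nu$ in the $l$ entries of $A,B,C,G$. If such a polynomial $P$ is not identically zero and $0<\eta<1$, then

$$\operatorname{vol}\{y\in[-R,R]^l:|P(y)|<\eta^{l\nu}\}\le2l\nu\eta(2R)^{l-1}.$$

This follows by induction on $l$. Factor $P$ in its last variable, apply the induction hypothesis to the leading coefficient, and remove the points within $\eta$ of the real part of a root. The base case is that a nonzero integer has modulus at least one.

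With $\eta=4^{-cn}$, the total exceptional volume is summable in $n$. Hence $\delta_n\ge4^{-cnl\nu}$ for all large $n$, almost everywhere in each cube. ∎

*Proof of Theorem 1:* Let $s=1$ for algebraic plants and $s=2$ in the almost-everywhere case. By the two lemmas, there is $\Gamma>1$ such that $\kappa<n=\kappa^*$ implies

$$w_n\le w_{\kappa+1}\le\sum_{j=n+1}^N\Gamma^{j^s}w_j.\tag{4}$$

For $w_k=\theta^{-k^{s+1}}$ and $j>n$, we have $w_j\le\theta^{-j^s}w_n$. If $\theta\ge2\Gamma$, the right side of (4) is then less than $w_n$, a contradiction. This proves both exactness claims.

Now let $s=1$ and $w_k=\theta^{-k}$. If $\theta\ge2\Gamma$, then (4) gives $\theta^{-\kappa-1}\le(\Gamma/\theta)^n$, which is the first claim of (b). The right side of (4) is also less than $\Gamma^Nw_n/(\theta-1)$, which gives the second. ∎

## IV. Lower Bounds on an Open Set of Plants

**Theorem 2:** There are an integer $m$ and a nonempty open set $\mathcal O$ of plants, with $n_x=4$, $n_u=1$, and $X$ compact, such that the following hold.

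(a) Fix a plant in $\mathcal O$ and $\theta>1$. For every large $N$ there is $x_0\in X$ with $\kappa^*\ge N-m$ for which every minimizer with weights $\theta^{-k}$ satisfies

$$\kappa\le\frac{\ln\theta}{\ln(1.1\,\theta)}\,N+O(1).$$

(b) If $w$ retains the fraction $1$ for some plant in $\mathcal O$, then $w_k\le e^{-ck^2}$ for some $c>0$ and all large $k$.

(c) For every weight sequence $w$, the plants in $\mathcal O$ for which $w$ retains some positive fraction form a meagre set.

Openness refers to all the data in (1), so algebraic plants are dense in $\mathcal O$. For each of them, the slowest exact decay is $\exp(-\Theta(k^2))$. For $\theta\ge2\Gamma$, the worst-case fraction lost by exponential weights as $\kappa^*\to\infty$ lies between $\ln1.1/\ln(1.1\theta)$ and $\ln\Gamma/\ln\theta$.

To prove the theorem, we build initial states from which every trajectory that survives to time $k$ touches a constraint at that time and exits much later. A very small violation at time $k$ would prevent the later exit.

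### A. Dynamics and Constraints

Write $x=(\xi,v)$ with $\xi=(a,b,c)$. The nominal plant is

$$a_{j+1}=100(a_j+b_j),\quad b_{j+1}=1000(c_j+v_j),\quad c_{j+1}=b_j,\quad v_{j+1}=u_j,\tag{5}$$

with $U=[-2,2]$ and the nine affine constraints

$$\begin{gathered}|v|\le1+b/8,\qquad |a|,|b|,|c|\le3,\\ \varphi(x):=(1+b/8-v)+20a+10b-10c-14\le0.\end{gathered}\tag{6}$$

The state-dependent interval for $v$ is borrowed from deformed-product constructions in linear programming [12].

The set $\mathcal O$ is a small neighborhood of this plant. We shrink it finitely many times, independently of $k$, $N$, and $w$. Constants denoted by $K$ or hidden in $O(\cdot)$ in Lemmas 3 and 4 are uniform on $\mathcal O$.

After a coordinate change that is close to the identity and depends only on $B$, we may assume $B=(0,0,0,1)^\top$. Then $u_j$ selects $v_{j+1}$ and does not affect $\xi_{j+1}$. The first two constraints read $f_+(\xi)\le v\le f_-(\xi)$ with $f_\pm$ affine. For a sign $\sigma$, write $v_j=f_\sigma(\xi_j)+\sigma s_j$, so that $s_j\ge0$ whenever $x_j\in X$. Then

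$$\xi_{j+1}=T_\sigma(\xi_j)+\sigma s_jg,$$

where $T_\sigma$ is affine with linear part $M_\sigma$. Nominally,

$$f_\sigma=-\sigma(1+b/8),\qquad M_\sigma=\begin{bmatrix}100&100&0\\0&-125\sigma&1000\\0&1&0\end{bmatrix},\qquad g=\begin{bmatrix}0\\1000\\0\end{bmatrix}.$$

Let $\mathcal D=\{|a|\le2,\ |b|\le1.4,\ |c|\le1.3\}$, and let $\|\cdot\|$ now be the norm with unit ball $\mathcal D$.

**(P1)** Both maps $T_\sigma^{-1}$ send $\mathcal D$ into its interior, so $\|M_\sigma^{-1}\|<1$. Suppose that $\sigma=+$ and $\xi\in T_+^{-1}\mathcal D$, or that $\sigma=-$ and $\xi\in T_-^{-1}T_+^{-1}\mathcal D$. Then $(\xi,f_\sigma(\xi))$ has $|v|<1.2$ and satisfies the other eight constraints with a uniform margin.

Indeed, the nominal preimage of $(a',b',c')\in\mathcal D$ is given by

$$b=c',\qquad a=a'/100-b,\qquad c=b'/1000+\sigma(1+b/8).$$

Thus $|a|\le1.32$, $|b|\le1.3$, and $0.8<\sigma c<1.2$. In the two stated cases, $c$ or $b$ exceeds $0.8$, so $b+c>-0.5$. Therefore $\varphi\le2.4+a'/5-10(b+c)-14<-6$. The other margins are immediate, and all persist under perturbation by compactness.

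Let $\xi^\circ\in\mathcal D$ be the fixed point of $T_+$, and write $M=M_+$. The eigenvalues of $M$ are real and simple: $\rho\approx7.5$, $\rho_2\approx100$, and $\rho_3\approx-132.5$. Nominally, the vectors $M^{-i}g$ for $i=1,2,3$ are

$$(0,0,1),\qquad(-1,1,0.125),\qquad(-0.135,0.125,0.016625).$$

They are independent, so a unique row vector $\ell$ satisfies

$$\ell M^{-1}g=\ell M^{-2}g=0,\qquad \ell M^{-3}g=1.$$

Nominally, $\ell=-100(1,1,0)$.

**(P2)** For all $i\ge1$, $\ell M^{-i}g\ge0$ and $\|M^{-i}\|\le K\rho^{-i}$. There is $\psi$ with $M\psi=\rho\psi$ and $\ell M^{-2}\psi=1$.

To check the sign, use the Cayley–Hamilton theorem to write

$$\sum_{i\ge0}(\ell M^{-i-3}g)z^i=\frac1{(1-z/\rho)(1-z/\rho_3)}\cdot\frac1{1-z/\rho_2}.$$

Both factors have positive coefficients because $|\rho_3|>\rho$. The norm bound follows by diagonalizing $M$. Finally, an eigenvector in $\ker\ell=\operatorname{span}\{M^{-1}g,M^{-2}g\}$ would give a nonzero polynomial in $M$ of degree at most two that annihilates $g$. This contradicts the independence above, so $\psi$ can be normalized as stated.

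### B. The Costate Recursion

For a row vector $\pi$ that is a positive multiple of $(1,t,10t')$, write $[\pi]=(t,t')$. Nominally,

$$[\pi M_\sigma]=(1-1.25\,\sigma t+0.1\,t',\ t).\tag{7}$$

With $\sigma=\operatorname{sign}t$, this is a Lozi map [13], and we use the standard invariant-cone argument for it [14]. Let $Q=[-0.6,1.2]\times[-0.8,1.5]$. Call a vector $(\Delta t,\Delta t')$ *flat* if $|\Delta t'|\le|\Delta t|$.

**(P3)** If $[\pi]\in Q$ and $\sigma\pi g\ge0$, then $[\pi M_\sigma]\in\operatorname{int}Q$. If also $\sigma=-$, then $\pi M_\sigma g>0$.

**(P4)** If two points of $Q$ have a flat difference, so do their images under either one of the maps $[\pi]\mapsto[\pi M_\sigma]$. The quantity $|\Delta t|$ grows by a factor of at least $1.1$.

For (7) with $\sigma t\ge0$, the new first coordinate lies in $[-0.58,1.15]$, and it is at least $0.17$ when $t\le0$. Thus (P3) holds near the nominal plant by compactness. The nominal expansion factor is at least $1.15$, and the new $|\Delta t'|$ equals the old $|\Delta t|$. Property (P4) follows because the perturbed maps are $C^1$-close to (7) on the convex set $Q$.

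Let $p$ be the linear part of $\xi\mapsto\varphi(\xi,f_-(\xi))$, and let $q=\ell M_-$. Nominally,

$$p=20\,(1,\tfrac12,-\tfrac12),\qquad q=-10^4\,(1,\tfrac94,10).\tag{8}$$

For $0\le\tau\le10^{-4}$, the point $[p+\tau q]$ lies in $\operatorname{int}Q$, and its difference from $[p]$ is flat with $|\Delta t|\ge\tau$. Indeed, the nominal difference is $-\frac{500\tau}{1-500\tau}(1.75,1.05)$, and the difference divided by $\tau$ depends continuously on $\tau$ and the data.

Fix $k$, and set $\sigma_k=-$ and $\sigma_0=+$. Choose $\sigma_{k-1},\dots,\sigma_1$ in this order so that the vectors

$$e_j=\sigma_jM_{\sigma_{k-1}}\cdots M_{\sigma_{j+1}}g,\qquad1\le j<k,$$

satisfy $(p+\tau q)e_j\ge0$ for all small $\tau>0$. Then

$$pe_j\ge0,\qquad\text{and}\qquad pe_j=0\ \Rightarrow\ qe_j\ge0.\tag{9}$$

Since $pg>0$, we have $\sigma_{k-1}=+$. By (P3), no two consecutive signs are negative. Define

$$\tau_k=\max\{\tau\in[0,10^{-4}]:(p+\tau q)e_j\ge0\text{ for all }j\}.$$

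**Lemma 3:** We have $\tau_k\le2\cdot1.1^{-k}$. For all large $k$, some $j$ satisfies

$$qe_j<0,\qquad pe_j=\tau_k|qe_j|,\qquad\|e_j\|\le K|qe_j|.$$

*Proof:* Multiply $p$ and $p+\tau_kq$ on the right by $M_{\sigma_{k-1}},\dots,M_{\sigma_1}$ in turn. The sign condition of (P3) holds for both at every step, so both orbits stay in $Q$. By (P4), $1.1^{k-1}\tau_k\le1.8$.

For large $k$ this gives $\tau_k<10^{-4}$. Hence some $e=e_j=(e_a,e_b,e_c)$ has $(p+\tau_kq)e=0$ and $qe<0$.

We claim that $10|e_c|<|e_b|$. Otherwise the line $\{[\pi]:\pi e=0\}$ has a flat direction. Take $[p+\tau_kq]$ and a second point of this line so close to it that both orbits stay in $Q$ for $k-1-j$ steps. By (P4), their images have a nonzero flat difference. Both images lie on the line $\pi g=0$, which is close to $t=0$ and has no flat direction. This proves the claim.

Nominally, $-10^{-4}q-p/20=(0,1.75,10.5)$. Hence $p$ and $q$ have no common nonzero null vector in the closed cone $10|e_c|\le|e_b|$. By compactness, $\|e\|\le K(|pe|+|qe|)$ on this cone, uniformly on $\mathcal O$. Since $|pe|\le|qe|$, the proof is complete. ∎

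### C. The Gain from an Early Violation

**Lemma 4:** There are $m$ and $K_0$ with the following property. For every plant in $\mathcal O$, every $k\ge m$, and every $N\ge k+m$, there is $x_0\in X$ with $\kappa^*\ge N-m$ such that, if a minimizer of (2) has $\kappa\ge k$, then

$$w_N\le K_0\tau_kW_k.\tag{10}$$

*Proof:* We measure the slack $s_j$ with the sign $\sigma_j$ for $j\le k$, and with the sign $+$ for $j>k$. Every trajectory satisfies

$$\xi_{k+1}-\xi^\circ=M^{-l}(\xi_{k+1+l}-\xi^\circ)-\sum_{i=1}^ls_{k+i}M^{-i}g.\tag{11}$$

*Step 1: A reference trajectory.* For small $\eta>0$, put $\bar\xi_{k+3+i}=\xi^\circ+\eta\rho^i\psi$ and $\bar s_{k+3+i}=0$ for $i\ge0$. Continue backward in time with $\bar v_{k+2}=0$, $\bar v_{k+1}=\omega$, and $\bar s_j=0$ for $0\le j\le k$.

Choose $\omega$ so that $\varphi(\bar x_k)=0$. This equation is affine in $\omega$, with nominal slope $8.75$. For the nominal plant and $\eta=0$, its solution gives, to two decimals,

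$$\begin{aligned}\bar x_k&=(0.46,\,-0.46,\,-0.94,\,0.94),\\ \bar x_{k+1}&=(-0.01,\,0.00,\,-0.46,\,0.46),\\ \bar x_{k+2}&=(-1.16,\,1.14,\,0.00,\,0).\end{aligned}$$

At these states, all constraints are strict except $v\le f_-(\xi)$ and $\varphi\le0$ at time $k$, and $\bar\xi_k\in\operatorname{int}\mathcal D$. This remains true on $\mathcal O$ for small $\eta$. Property (P1) covers all earlier times, because no two consecutive signs are negative. It also covers later times as long as $\eta\rho^i$ is below a fixed small constant. On this whole stretch $\bar u_j$ is close to $\bar v_{j+1}$, and so lies in $U$ with a uniform margin. Set $x_0=\bar x_0$.

By (11) with $l=2$, we have $\ell(\bar\xi_{k+1}-\xi^\circ)=\eta$.

*Step 2: Controls that survive to time $k$.* Consider any control with $\kappa\ge k$. Then $s_1,\dots,s_k\ge0$ and $\xi_k=\bar\xi_k+\sum_{j=1}^{k-1}s_je_j$. Hence

$$0\ge\varphi(x_k)=\sum_{j=1}^{k-1}s_j\,pe_j+\chi s_k,$$

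where $\chi$ is close to $1$. By (9), $s_k=0$ and every $s_j\,qe_j$ is nonnegative. Therefore $\ell(\xi_{k+1}-\xi^\circ)\ge\eta$.

The constraints (6) also give $s_i\ge-K\varepsilon_N$ for $i\le N$ and $\|\xi_N\|\le K(1+\varepsilon_N)$. Apply $\ell$ to (11) with $l=N-k-1$ and use (P2). This gives

$$\eta\le K_1(\rho^{k-N}+\varepsilon_N),$$

with $K_1$ independent of $\eta$. Now take $\eta=2K_1\rho^{k-N}$. Every control with $\kappa\ge k$ then satisfies

$$J\ge w_N\eta/(2K_1).\tag{12}$$

For large $m$, this $\eta$ is as small as required, and the reference trajectory stays in $X$ through time $N-m$. Thus $\kappa^*\ge N-m$.

*Step 3: A competing control.* Take $j$ from Lemma 3. Set $s_j=\eta/|qe_j|$, and keep the other slacks up to time $k$ at zero. Then $\|s_je_j\|\le K\eta$. Since both $M_\sigma^{-1}$ are contractions, all states up to time $k$ differ from the reference by $O(\eta)$, uniformly in $k$. Moreover,

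$$\varphi(x_k)=\tau_k\eta,\qquad\ell(\xi_{k+1}-\xi^\circ)=0.$$

By (11), there are unique $s_{k+1},s_{k+2}$ that give $\xi_{k+3}=\xi^\circ$, and they differ from the reference values by $O(\eta)$. From then on, stay at $(\xi^\circ,f_+(\xi^\circ))$.

For large $m$, the margins in Step 1 show that this control is admissible and that $\varphi(x_k)\le0$ is the only constraint it violates. Its cost is $\tau_k\eta W_k$. Comparison with (12) proves (10). ∎

### D. Proof of Theorem 2

For (a), Lemma 3 and (10) show that $\kappa\ge k$ requires

$$\theta^{-N}\le\frac{2K_0\theta}{\theta-1}(1.1\,\theta)^{-k}.$$

Take the least $k$ for which this fails. It equals $N\ln\theta/\ln(1.1\theta)+O(1)$, so it lies in $[m,N-m]$ for large $N$. Lemma 4 supplies $x_0$.

For (b), take $N=k+m$, so that $\kappa^*\ge k$. For all large $k$, (10) gives $w_{k+m}\le2K_0(m+1)\,1.1^{-k}w_k$. Iterating proves the claim.

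For (c), take $N=k^2$. Let $E_k$ be the set of plants in $\mathcal O$ for which all $pe_j$ are positive and (10) fails. When all $pe_j$ are positive, the signs are locally constant and $\tau_k$ is continuous. Hence $E_k$ is open.

Changing the $\xi$-coefficients of $\varphi$ moves $p$ freely and leaves $M_\pm$, $g$, and $q$ unchanged. Starting from any plant in $\mathcal O$, an arbitrarily small such change makes $p$ nonzero on the finitely many possible vectors $e_j$. All $pe_j$ are then positive. Next replace $p$ by $p+\tau q$, with $\tau$ slightly below $\tau_k$. The signs and the strict inequalities are preserved, and $\tau_k$ becomes $\tau_k-\tau$, which is as small as we wish.

For large $k$, this produces a plant in $E_k$ within distance $O(1.1^{-k})$ of the starting plant. Therefore $\bigcup_{k\ge k_0}E_k$ is open and dense in $\mathcal O$ for every $k_0\ge m$. Outside a meagre set, a plant belongs to infinitely many $E_k$. For each such $k$, Lemma 4 gives an initial state with $\kappa^*\ge k^2-m$ for which all minimizers have $\kappa<k$. ∎

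## V. An Example with Constant Drift

The plants of Section IV are unstable, and their initial states are carefully chosen. The next example has no growing modes, and the loss occurs on boxes of initial states of fixed size.

### A. Time-Before-Exit under Exponential Weights

For an integer $\lambda\ge2$, consider the controllable plant

$$x^{(1)}_{k+1}=\frac{x^{(1)}_k+u_k}{\lambda},\qquad x^{(2)}_{k+1}=\frac{x^{(2)}_k+u_k}{\lambda^2},\qquad z_{k+1}=z_k+1-u_k,\tag{13}$$

with $U=[0,1]$ and the constraints $y:=x^{(1)}-x^{(2)}\le0$ and $z\le0$. The input counteracts the drift in $z$, but it excites an overdamped output $y$ that must not overshoot. Let $Z_n$ be the box of initial states $(-\alpha,\beta,z_0)$ with $\alpha,\beta\in[1/32,1/16]$ and $-z_0\in[n,n+1/4]$.

**Theorem 3:** Fix $\lambda$ and $\theta>1$. For all $n\ge2$, $x_0\in Z_n$, and $N>n$, we have $\kappa^*=n$, while every minimizer with weights $\theta^{-k}$ satisfies

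$$\kappa=\frac{\ln\theta}{\ln(\lambda\theta)}\,n+O(\ln n).$$

The implied constant depends only on $\lambda$ and $\theta$.

*Proof:* With $\gamma_i=\lambda^{-i}-\lambda^{-2i}\in[\lambda^{-i}/2,\lambda^{-i}]$, the output is

$$y_k=-\alpha\lambda^{-k}-\beta\lambda^{-2k}+\sum_{j<k}\gamma_{k-j}u_j.\tag{14}$$

For $j\le n$, the inequality $y_{j+1}\le\varepsilon_{n+1}$ gives $u_j\le2\lambda\varepsilon_{n+1}+\lambda^{-j}/4$. Hence $\varepsilon_{n+1}\ge z_{n+1}\ge1/4-2\lambda(n+1)\varepsilon_{n+1}$, so every control has

$$\varepsilon_{n+1}\ge\frac1{10\lambda(n+1)}.$$

The zero control survives to time $n$. Thus $\kappa^*=n$.

Let $u$ be a minimizer, for any weights, with $\kappa\ge k\ge1$. By (14), $\lambda^jy_j$ is strictly increasing, so $y_j<0$ for $j<k$. Also, $y_1\le0$ gives $u_0\le1/4$. For any $L>0$ and small $t>0$, the control $(1-t)u+t(L,0,\dots,0)$ is therefore admissible and keeps $y_j<0$ for $j<k$. Its slack at time $j$ is at most

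$$(1-t)\varepsilon_j+tL\lambda^{-k}\mathbf 1_{j\ge k}+t(j-n-L)^+.$$

Optimality of $u$ yields

$$\frac{W_{n+1}}{10\lambda(n+1)}\le J(u)\le L\lambda^{-k}W_k+\sum_{j=1}^Nw_j(j-n-L)^+.\tag{15}$$

For exponential weights and $L=n$, the last sum is $O(\theta^{-2n})$. Taking $k=\kappa$ gives $\theta^{-n}=O(n^2(\lambda\theta)^{-\kappa})$. This proves the upper bound, which is trivial if $\kappa=0$.

For large $n$, the first violation thus occurs at a time $k=\kappa+1\le n$, and $\varepsilon_k=y_k>0$. Replace $u$ by $(1-t)u$ with small $t>0$. The slack at any time $j$ is then at most $(1-t)\varepsilon_j+t(j-n)^+$. At time $k$ it is at most $(1-t)\varepsilon_k-t\alpha\lambda^{-k}$. Optimality gives

$$\alpha(\lambda\theta)^{-k}\le\sum_{j\ge1}\theta^{-j}(j-n)^+=O(\theta^{-n}),$$

which proves the lower bound. ∎

Table I evaluates the limit for $\lambda=2$. The values $1.6$ and $1.1$ are those used, for other plants, in [2] and [3].

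| $\theta$ | $1.1$ | $1.6$ | $10$ | $10^3$ | $10^6$ |
|---|---|---|---|---|---|
| $\lim\kappa/\kappa^*$ | 0.12 | 0.40 | 0.77 | 0.91 | 0.95 |

TABLE I: Fraction of the maximum time-before-exit that is achieved.

The premature violations are small. Comparison with the zero control gives $\varepsilon_k=O(\theta^{k-n})$, so a numerical feasibility tolerance can conceal them. Theorem 3 concerns exact satisfaction of the constraints, as does the guarantee in [2].

### B. Weights Tuned to the Horizon

Suppose weights are chosen for one horizon $N$ and give $\kappa=\kappa^*$ for every initial state of (13). Taking $k=n$ and $L=N$ in (15) gives $W_n/W_{n+1}\ge\lambda^{n-1}/(10N^2)$ for $2\le n<N$. Multiplying these inequalities, we obtain

$$w_1/w_N\ge\lambda^{N^2/2-O(N\ln N)}.$$

Together with Theorem 1(a), this shows that a dynamic range of $\Theta(N^2)$ bits is necessary and sufficient for this plant.

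For exponential weights, the choice $k=n=N-1$ and $L=1$ gives $\theta+1\ge\lambda^{N-2}/(10N)$. With $\lambda=2$ and $N=60$, this requires $\theta>10^{14}$.

### C. Weights That Retain a Given Fraction

The plants (13) also show that (4) gives the correct criterion for the class of algebraic plants.

**Theorem 4:** Let $0<r\le1$. A weight sequence retains the fraction $r$ for every algebraic plant if and only if

$$\big(w_{\lceil rn\rceil}/w_{n+1}\big)^{1/n}\to\infty.\tag{16}$$

*Proof:* Assume (16) and fix an algebraic plant. For all large $n$ and all $j>n$,

$$w_j\le(2\Gamma)^{-j}w_{\lceil r(j-1)\rceil}\le(2\Gamma)^{-j}w_{\lceil rn\rceil}.$$

If $\kappa^*=n$ and $\kappa<rn$, then (4) gives $w_{\lceil rn\rceil}\le w_{\kappa+1}\le2^{-n}w_{\lceil rn\rceil}$, a contradiction.

Conversely, suppose the fraction $r$ is retained for (13). Apply (15) with $N=n+1$, $L=1$, and $k=\lceil rn\rceil$. For large $n$,

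$$w_{\lceil rn\rceil}/w_{n+1}\ge\frac{\lambda^{rn-1}}{10(n+1)^2}.$$

The lower limit in (16) is therefore at least $\lambda^r$. Since $\lambda$ is arbitrary, (16) holds. ∎

Thus no exponential sequence retains a common positive fraction for all algebraic plants. The weights $1/k!$ satisfy (16) for every $r<1$, but not for $r=1$. The weights $\exp(-k^2\ln k)$ satisfy it for $r=1$.

## VI. Conclusions

The exponential weighting parameter in DCOC cannot in general be fixed once for a plant, even for linear dynamics and compact polyhedral constraints. For algebraic plants, Gaussian weights restore exactness for all horizons. An open set of plants shows that their order of decay, and the $1/\ln\theta$ bound on the loss of exponential weights, cannot be improved.

One gap remains. For almost every real plant we have shown that decay $\exp(-ck^3)$ suffices, whereas the lower bound on $\mathcal O$ only requires $\exp(-ck^2)$. We do not know whether Gaussian weights suffice almost everywhere.
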